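\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}

\title{\LARGE \bf The Price of Not Having a Map for Swarm Bug Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much later a swarm reaches a target among unknown obstacles than a single robot with a map. The $n$ agents are points with contact sensors that move freely and communicate globally. Let $P$ be the total obstacle perimeter. When the robot with the map is confined to the obstacle boundaries and the segment from start to target, we show that the optimal worst-case delay is $\Theta(P/\log n)$. The upper bound follows from a theorem for arbitrary unknown graphs: a target at distance $d$ in a graph of total length $\ell$ is reached in time $d+O((\ell-d)/\log n)$. We then compare with the length $d^*$ of the Euclidean shortest path. For every $\varepsilon>0$, a swarm whose size depends only on $\varepsilon$ arrives within time $(1+\varepsilon)d^*+\varepsilon P$ among any number of convex obstacles. The same holds for nonconvex obstacles if each perimeter is weighted by its total absolute curvature. These Euclidean bounds assume a known obstacle-free radius, however small, around the start and the target.
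\end{abstract}

\section{INTRODUCTION}

\subsection{Motivation}

A bug algorithm takes a robot from a start point $S$ to a target $T$ past obstacles that it can detect only by touch. Its guarantee traditionally has the form $D+cP$, where $D=\|S-T\|$ and $P$ is the total obstacle perimeter. Johansson and Markdahl \cite{JM} asked what is gained by sending a swarm, of which only one member has to arrive. They obtained $c=1/2$ in the limit of infinitely many agents, and showed that no smaller $c$ is possible.

Their lower bound, however, comes from a scene in which every path is long. It holds equally for a robot with a map, so it does not measure the cost of the environment being unknown. A bound of $D+P/2$ also says little in a large, cluttered scene that has a short route. The underlying question therefore remains: can a swarm of fixed size make up for the missing map, scene by scene, and how many agents does this take?

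\subsection{Related work}

Lumelsky and Stepanov \cite{LS} introduced Bug1, for which $c=3/2$, and Bug2, which moves only along obstacle boundaries and the $M$-line from $S$ to $T$. Multi-robot versions of Bug1 were studied in \cite{Sarid,Kandathil}. The algorithm SwarmBug1 of \cite{JM} needs time at most $D+\frac12\sum[p_i+\min(2\bar p/n,p_i)]$, where $p_i$ are the perimeters and $\bar p$ is the largest one. SwarmBug2 of \cite{JM} tries every sequence of left and right turns of Bug2, with a swarm whose size is exponential in the number of $M$-line crossings. For a single robot, comparison with the shortest path goes back to \cite{PY,BRS}, where the worst-case ratio is shown to be unbounded even among rectangles.

Our methods are closest to collective graph exploration. A tree with $\ell$ edges and depth $h$ can be explored by $n$ agents in time $O(\ell/\log n+h)$ by splitting evenly at forks \cite{FGKP}; see also \cite{HKLT}. Cosson and Massouli\'e \cite{CM} recently obtained $2\ell/n+O(h\log^2 n)$ for trees, and noted that general graphs are far less understood. The bounds for general graphs in \cite{Brass,Der} need a time or a team size that grows with the number of vertices. Cosson \cite{Cosson} explores any weighted graph of total length $\ell$ in time $\ell$ with two agents. Obstacle boundaries create cycles, and we need coefficient one on the distance together with a vanishing coefficient on $\ell$. We know of no earlier result of this kind for general graphs.

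We borrow several ideas. Viewing exploration as a tree whose leaves grow, fork and die is the tree-mining viewpoint used in \cite{CM}. Our division of work follows list scheduling \cite{Graham} and work stealing \cite{BL}. Averaging over shifts \cite{HM} and discarding a light range of object sizes are standard in approximation schemes.

\subsection{Contributions}

Let $d_M$ be the length of the shortest route along obstacle boundaries and the $M$-line, and let $d^*$ be the length of the shortest free path. In the model of Section~\ref{sec:model}, we prove the following.

\begin{itemize}
\item Every algorithm for $n$ agents, even a randomized one, needs time $d_M+\Omega(P/\log n)$ in some scene (Theorem~\ref{thm:lb}).

\item A deterministic algorithm, SwarmSearch, arrives by time $d_M+O(P/\log n)$ in every scene (Corollary~\ref{cor:M}). This follows from a tight bound for search in arbitrary weighted graphs (Theorem~\ref{thm:graph}).

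\item Given an obstacle-free radius around $S$ and $T$, the algorithm SwarmNet with $n(\varepsilon)$ agents arrives by time $(1+\varepsilon)d^*+\varepsilon\sum\kappa_ip_i$. Here $\kappa_i$ is the normalized total curvature of obstacle $i$, which equals $1$ if the obstacle is convex (Theorem~\ref{thm:net}).
\end{itemize}

The main tool is a procedure, SwarmClone, by which a finite swarm imitates robots that can duplicate themselves any number of times.

\section{SYSTEM MODEL}\label{sec:model}

A scene has finitely many pairwise disjoint obstacles, none containing $S$ or $T$. Each obstacle is the closed region inside a simple closed curve made of finitely many compact regular analytic arcs, such as segments and circular arcs. A path is \emph{free} if it avoids the interiors of the obstacles.

Obstacle $i$ has perimeter $p_i$, and $P=\sum p_i$. The total absolute curvature of its boundary, including the turns at corners, is $2\pi\kappa_i$. We have $\kappa_i\ge1$, with equality for convex obstacles, and $\kappa_i\le k/2$ for a polygon with $k$ vertices. Put $P_\kappa=\sum\kappa_ip_i$.

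The $n$ agents are points that start at $S$ and move at speed at most $1$. They know $S$, $T$ and their own positions. They sense obstacles only on contact and can follow boundaries. They share information instantly and have unrestricted memory. The first arrival time at $T$ is $t_f$, and we write $m=\lfloor\log_2n\rfloor$.

Agents may move through free space in any direction. This is more than \cite{JM} allows, where free motion is always toward $T$. For Corollary~\ref{cor:M}, the only additional motion needed is backward along the $M$-line.

A \emph{guide} is a locally finite union $N$ of segments, containing $S$ and $T$ and fixed in advance. The free parts of $N$ and the obstacle boundaries form a graph with edge lengths. Let $G(N)$ be its component containing $S$. An agent at a vertex of $G(N)$ can identify the incident edges, but not their lengths or other ends. The distance from $S$ to $T$ in $G([S,T])$ is $d_M$.

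We use the following standard \emph{detour rule}. When a curve from $S$ to $T$ first meets obstacle $i$, take the shorter boundary arc to the last point of the curve on that obstacle. This adds at most $p_i/2$ to the length. In particular,
\begin{equation}\label{eq:basic}
D\le d^*\le d_M\le D+P/2 .
\end{equation}

\section{UNIVERSAL LOWER BOUND}

We first give a lower bound that is due only to missing information.

\begin{theorem}\label{thm:lb}
For every algorithm for $n$ agents, possibly randomized, there is a scene with all $\kappa_i\le3$ in which
\[
\mathbb E\,t_f\ge d_M+\frac{P}{33(m+2)} .
\]
\end{theorem}

\begin{proof}
Let $k=m+2$ and let $h>0$ be small. Use polar coordinates $(r,\varphi)$ about $T$, and put $S$ at $(1+4kh,0)$. For $j=1,\dots,2k$, consider the annulus
\[
1+(4k-2j)h\le r\le1+(4k-2j+1)h .
\]
Its part within angle $h$ of a direction $\varphi_j$ is \emph{gap} $j$, and the closure of the rest is obstacle $j$. For even $j$, let $\varphi_j=0$. For odd $j$, choose $\varphi_j=\pm\pi/2$ independently and uniformly.

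Each obstacle has $\kappa_j\le3$. As $h\to0$, we have $P=8\pi k+o(1)$. Each odd obstacle can be passed by a quarter turn along its outer side and a quarter turn back along its inner side. Hence $d_M\le1+\pi k+o(1)$.

Put $g=\pi/2-2h$. An agent makes its first visits to the gaps in the order $1,\dots,2k$, and has $r\ge1$ until the last of them. The first visit takes time at least $g$, and consecutive first visits are at least $g$ apart. So gap $j$ is not reached before time $jg$, and $T$ is not reached before time $2kg+1$.

Let $j$ be odd. No agent can touch either possible location of gap $j$, or anything inside annulus $j$, before time $jg$. The positions at time $jg$ are therefore determined by $\varphi_1,\dots,\varphi_{j-1}$ and the algorithm's random choices. Call an agent \emph{right at $j$} if, at that time, it is strictly on the same side of the line through $S$ and $T$ as gap $j$. Conditionally on the past, this has probability at most $1/2$.

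An agent that is not right at $j$ is at angular distance at least $g$ from gap $j$ at time $jg$. It cannot reach $T$ before time $(2k+1)g+1$. The probability that some agent is right at all $k$ odd indices is at most $n2^{-k}<1/2$. Averaging over the scenes gives
\[
\mathbb E\,t_f\ge2kg+1+g/2=1+\pi k+\pi/4-o(1).
\]
Some choice of signs attains at least this average. Since $\pi/4=P/(32k)+o(1)$, the claim follows for small $h$.
\end{proof}

\section{SwarmClone}

\subsection{Procedure of SwarmClone}

It is convenient to design algorithms for imaginary robots, which we call \emph{scouts}. A \emph{$w$-process} runs on its own clock and starts with one scout at $S$. Scouts move and sense like agents. At finitely many instants, a scout may \emph{split} into two or \emph{retire}. There are always between $1$ and $w$ living scouts. Halving a group of agents at each split would soon exhaust the swarm, so the agents of retired scouts must be reused.

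The histories of the scouts form a rooted tree $\Gamma$, in which length is clock time. Simultaneous splits are separated by edges of length zero. All living scouts are at the same depth, and no point of $\Gamma$ is deeper. An agent can move through $\Gamma$ at unit speed by retracing the scouts' paths.

A fork of $\Gamma$ is \emph{open} if it has living scouts on both sides. With $k$ living scouts there are $k-1$ open forks. The sides of each fork are labeled $0$ and $1$.

We name $2^m$ of the agents by the strings $u\in\{0,1\}^m$. Each open fork \emph{holds} its own coordinate $i\in\{1,\dots,m\}$. Agent $u$ is assigned to the living scout $h(u)$ found by descending from the root and taking side $u_i$ at the open fork that holds $i$. Each coordinate also has a timer $y_i$ and a bit $z_i$, both initially zero.

\begin{algorithm}[SwarmClone]
Each agent $u$ always moves in $\Gamma$ toward $h(u)$ at unit speed, or stays with $h(u)$ once there.
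\begin{enumerate}[Step 1:]
\item Run the clock until a scout is to split (Step 2) or retire (Step 3). Timers do not change while the clock runs.

\item If all coordinates that are not held have positive timers, pause the clock and decrease these timers at unit rate until one is zero. Perform the split, and let the new fork hold a previously unheld coordinate with zero timer. Go to Step 1.

\item Let $v$ be the last open fork on the path from the root to the retiring scout. Let $i$ be its coordinate and $x$ the clock time since $v$. Release $i$, set $y_i=2x$, and let $z_i$ be the label of the retiring scout's side. Go to Step 1.
\end{enumerate}
\end{algorithm}

\subsection{Upper bound of SwarmClone}

\begin{lemma}\label{lem:clone}
Let $2\le w\le m+1$. Suppose a $w$-process stops at clock time $\tau$, and that $\Gamma$ then has total length $\tau+\Lambda$. Under SwarmClone, every living scout is always accompanied by an agent, and the real time used is at most
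\[
\tau+\frac{2\Lambda}{m-w+2}.
\]
\end{lemma}

\begin{proof}
We claim that the distance in $\Gamma$ from agent $u$ to $h(u)$ is always at most
\[
\lambda(u)=\max\big(\{0\}\cup\{y_i:u_i=z_i\}\big).
\]
This holds initially. While the clock runs, the distance does not grow. During a pause, it falls at unit rate until it is zero, and $\lambda(u)$ falls no faster. A split changes neither quantity.

Consider the retirement of a scout $h$, with $v,i,x$ as in Step 3. Held coordinates have zero timers, so no $\lambda(u)$ decreases. Only the agents of $h$ are reassigned. Each of them has $u_i=z_i$, and its new scout $h'$ is also a descendant of $v$. If the agent is outside the subtree of $v$, then its distances to $h$ and $h'$ are equal. If it is inside, then both it and $h'$ are within $x$ of $v$, so their distance is at most $2x=y_i$. This proves the claim.

Given a living scout, choose the held coordinates of $u$ so that they lead to it, and put $u_i\ne z_i$ in all other coordinates. Then $\lambda(u)=0$, so agent $u$ is with the scout. The swarm thus senses everything that the process needs.

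It remains to bound the pauses. After a retirement, the path from $v$ to $h$ has no living descendants beyond $v$. These paths are therefore edge-disjoint from each other and from the path to a scout that is alive at the end. Their lengths sum to at most $\Lambda$, so the timers receive at most $2\Lambda$ in total. Just before a split there are at most $w-2$ open forks. Hence at least $m-w+2$ timers decrease throughout each pause.
\end{proof}

\section{SwarmSearch}

\subsection{Procedure of SwarmSearch}

Consider an unknown finite connected graph with positive edge lengths and vertices $S$ and $T$. Agents see the incident edges at a vertex. They recognize $T$ and previously visited points on arrival.

A scout is either an \emph{explorer} or a \emph{returner}. It has a stack of edge ends that are still to be entered. It also has a \emph{trail}, which is a walk from the bottom entry of the stack through the other entries, in order, to its own position. If the stack is empty, the trail has length zero.

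\begin{algorithm}[SwarmSearch]
Put $w=\lfloor m/2\rfloor+3$, and use SwarmClone to execute the following process until a scout reaches $T$. Initially, one returner at $S$ has all edge ends at $S$ on its stack.
\begin{enumerate}[Step 1:]
\item A returner with an empty stack retires. Otherwise it walks back along its trail, erasing it, to the top entry, and pops that entry. If the edge is already fully covered, it repeats Step 1. If not, it enters the edge as an explorer.

\item An explorer follows its edge, extending its trail if its stack is nonempty. On reaching an unvisited vertex, it pushes all other edge ends at that vertex. On reaching any vertex, or meeting another explorer inside the edge, it becomes a returner.

\item Whenever there are fewer than $w$ scouts, an explorer with a nonempty stack splits. One copy continues exploring with an empty stack. The other takes the stack and the trail and becomes a returner.
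\end{enumerate}
All motion is at unit speed. Operations that take no time are completed, one by one, before the clock runs again.
\end{algorithm}

Each edge end is popped at most once, and there is at most one split per pop. The number of operations is thus finite.

\subsection{Upper bounds of SwarmSearch}

\begin{theorem}\label{thm:graph}
Let $m\ge10$. In a graph of total length $\ell$ in which $S$ and $T$ are at distance $d$, SwarmSearch satisfies
\[
t_f\le d+\frac{20(\ell-d)}{m-3}.
\]
\end{theorem}

\begin{proof}
Before $T$ is reached, let $z$ be a covered point nearest to $T$, and let $\Phi$ be its distance to $T$. A shortest path from $z$ to $T$ immediately enters an uncovered part of an edge. Either an explorer is at $z$ heading along this path, or $z$ is a vertex and this edge end is on a stack. In particular, the scouts never all retire.

Let $\tau\ge d$ be the clock time at which $T$ is reached. Divide the clock time into three classes:
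\begin{enumerate}[(a)]
\item there are $w$ scouts;
\item there are fewer, and some stack is nonempty;
\item there are fewer, and all stacks are empty.
\end{enumerate}
Let $\sigma$ be the duration of (a). In (c), $\Phi$ falls at unit rate. Since $\Phi$ starts at $d$ and never grows, (c) lasts at most $d$.

Let $\mu$ be the length of the longest trail. It grows at rate at most $1$ in (a), is zero in (c), and is not increased by instantaneous operations. In (b), Step 3 ensures that every nonempty stack belongs to a returner, so $\mu$ falls at unit rate. Hence (b) lasts at most $\sigma$, and
\begin{equation}\label{eq:tau}
\tau\le d+2\sigma .
\end{equation}

Let $F\le\ell$ be the total distance traveled by explorers, and let $F_a$ be the part traveled during (a). Let $B$ be the total distance traveled by returners. Trails grow only during (a), so $B\le F_a$. Therefore $w\sigma\le F_a+B\le2F_a$.

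Class (c) lasts at least $\tau-2\sigma\ge d-2\sigma$, and an explorer moves throughout it. With $E=\ell-d$, this gives $F_a\le E+2\sigma$. It follows that
\[
\sigma\le\frac{2E}{w-4}.
\]
Since $w\ge8$, we have $2\sigma\le E$. The tree $\Gamma$ has length $F+B$, so
\[
\Lambda=F+B-\tau\le E+F_a\le3E .
\]
Lemma~\ref{lem:clone} and \eqref{eq:tau} now give
\[
t_f\le d+\frac{4E}{w-4}+\frac{6E}{m-w+2}.
\]
Both denominators are at least $(m-3)/2$.
\end{proof}

\begin{corollary}\label{cor:M}
For $m\ge10$, SwarmSearch on $G([S,T])$ satisfies, in every scene,
\[
t_f\le d_M+\frac{20P}{m-3}.
\]
The best achievable value of $\sup(t_f-d_M)/P$, taken over all scenes, is therefore $\Theta(1/\log n)$.
\end{corollary}

\begin{proof}
Here $\ell\le D+P$ and $d=d_M\ge D$, so $\ell-d\le P$. The matching lower bound is Theorem~\ref{thm:lb}.
\end{proof}

\begin{remark}
The same comparison shows that Theorem~\ref{thm:graph} is optimal up to its constant. Also, every route of SwarmBug2 lies in $G([S,T])$. A swarm of size $2^{O(1/\varepsilon)}$ thus arrives at most $\varepsilon P$ later than the fastest group of SwarmBug2, however many $M$-line crossings there are.
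\end{remark}

\section{SwarmNet}

The shortest free path can be much shorter than $d_M$. We now build a guide that nearly contains it. A single fine grid is not enough, since small obstacles may be placed exactly on its lines. We therefore superimpose shifted nets at several resolutions, all becoming finer near $S$ and $T$.

\subsection{Procedure of SwarmNet}

Assume that the agents know some $\delta\in(0,D]$ such that no obstacle is within distance $\delta$ of $S$ or $T$. Define the $1$-Lipschitz function
\[
\varrho(x)=\max\big\{\delta,\ \min(\|x-S\|,\|x-T\|)\big\}.
\]
Fix $\alpha\in(0,1/100]$, and put $J=\lceil\alpha^{-5}\rceil$ and $a_1=1$. For $k=1,\dots,\lceil1/\alpha\rceil$, put
\[
\eta_k=\alpha^2a_k,\qquad a_{k+1}=\alpha\eta_k/(4J).
\]

Fix $k$ and write $\eta=\eta_k$. Let $V$ be a maximal subset of the plane whose distinct points satisfy $\|u-v\|\ge\alpha\eta\min(\varrho(u),\varrho(v))$. For a \emph{shift} $s\in\{1/J,2/J,\dots,1\}^2$, put
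\[
v^s=v+\alpha\eta\varrho(v)s .
\]
By maximality, each point $x$ has a point $v\in V$ with
\begin{equation}\label{eq:snap}
\|x-v\|\le\alpha\eta\varrho(x),\qquad\|x-v^s\|\le3\alpha\eta\varrho(x).
\end{equation}
Fix such a $v$ for each $x$, and call $v^s$ the \emph{rounding} of $x$.

The net $N_{k,s}$ consists of all segments $[u^s,v^s]$ with $u,v\in V$ and $\|u-v\|\le100\eta\varrho(u)$. It also contains the segments from $S$ and $T$ to their roundings, which meet no obstacle.

\begin{algorithm}[SwarmNet]
Let $N$ be the union of the nets $N_{k,s}$ over all $k$ and $s$. Run SwarmSearch on $G(N)$.
\end{algorithm}

\subsection{Upper bound of SwarmNet}

Below, $C$ denotes absolute constants. The \emph{relative size} of an obstacle $O$ is $\operatorname{diam}(O)/\max_O\varrho$. For a given $k$, call $O$ \emph{large} if its relative size is at least $a_k$, \emph{small} if it is less than $a_{k+1}$, and \emph{medium} otherwise.

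\begin{lemma}\label{lem:small}
A small obstacle meets $N_{k,s}$ for at most a fraction $C\alpha$ of the shifts $s$.
\end{lemma}

\begin{proof}
Fix a point $x$ of the obstacle $O$. Since $\max_O\varrho\le\varrho(x)+\operatorname{diam}(O)$, we have $\operatorname{diam}(O)\le2a_{k+1}\varrho(x)$.

Suppose that the net segment $[u^s,v^s]$ meets $O$ for some $s$. Then $u$ and $v$ are within $C\eta\varrho(x)$ of $x$, and $\varrho(u),\varrho(v)\ge\varrho(x)/2$. By the separation of $V$, there are at most $C\alpha^{-4}$ such pairs.

Fix one pair. If $[u^s,v^s]$ meets $O$, then for some $\theta\in[0,1]$ the shift $s$ is within $4a_{k+1}/(\alpha\eta)=1/J$ of
\[
\frac{\theta(x-u)+(1-\theta)(x-v)}{\alpha\eta\,(\theta\varrho(u)+(1-\theta)\varrho(v))}.
\]
This point lies on the segment between its values at $\theta=0$ and $\theta=1$. At most $3J$ of the $J^2$ shifts are within $1/J$ of a given line. The fraction in question is thus at most $C\alpha^{-4}\cdot3/J\le C\alpha$.
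\end{proof}

Call the boundaries of the large obstacles \emph{walls}.

\begin{lemma}\label{lem:large}
For every $k$ and $s$, there is a walk from $S$ to $T$ along $N_{k,s}$ and the walls that avoids the interiors of the large obstacles and has length at most $(1+C\alpha)d^*+C\alpha P_\kappa$.
\end{lemma}

\begin{proof}
We build a walk that stays close to a shortest free path $\gamma$, and then shorten it.

\emph{Anchors.} Put $z_0=S$ and $r_i=\eta\varrho(z_i)$. Let $z_{i+1}$ be the point of $\gamma$ at arclength $r_i$ after $z_i$, stopping at $z_q=T$ with a possibly shorter last step. Then $r_{i+1}\le2r_i$ and
\begin{equation}\label{eq:sumr}
\sum_{i<q}r_i\le d^*+2\eta\delta\le(1+\alpha)d^* .
\end{equation}
Within distance $21r_i$ of $z_i$, the function $\varrho$ is within a factor $2$ of $\varrho(z_i)$.

Call $z_i$ \emph{clear} if no large obstacle is within distance $4r_i$ of it. Both $S$ and $T$ are clear. If $z_i$ is clear, let the anchor $b_i$ be its rounding. Otherwise let $b_i$ be a nearest wall point. In both cases, $[z_i,b_i]$ has length at most $4r_i$ and avoids the interiors of the large obstacles.

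\emph{Joining the anchors.} We define a walk $W_i$ from $b_i$ to $b_{i+1}$. If $z_i$ and $z_{i+1}$ are both clear, let $W_i$ be the net segment $[b_i,b_{i+1}]$, and call it \emph{direct}. By \eqref{eq:snap}, its length is at most $(1+9\alpha)r_i$. It stays within $4r_i$ of $z_i$, so it meets no large obstacle.

Otherwise, at least one of the two anchors is on a wall. Take an equilateral triangle with center $z_i$ and inradius $10r_i$, and round its corners. The resulting triangle $\Delta$ lies within $21r_i$ of $z_i$, and its interior contains the closed disc of radius $9r_i$ about $z_i$. Its sides are net segments. No large obstacle is contained in $\Delta$, since its relative size would then be at most $84\eta<a_k$.

The union of the large obstacles with the complement of $\operatorname{int}\Delta$ is therefore connected. Hence each component of the complement of this union is simply connected and has a connected boundary.

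Consider the curve that goes from $b_i$ to $z_i$, along $\gamma$ to $z_{i+1}$, and then to $b_{i+1}$. It lies in $\operatorname{int}\Delta$ and avoids the interiors of the large obstacles. As the obstacles are disjoint, it can be pushed off the walls except at its ends. So one component $U$ has both anchors in its closure.

An anchor on a wall lies in $\partial U$. From an anchor that is not on a wall, follow the net segment toward a corner of $\Delta$ until it first meets $\partial U$. Complete $W_i$ by a simple path in $\partial U$, which consists of parts of walls and of $\partial\Delta$. This \emph{indirect} walk stays in $\Delta$ and has an endpoint on a wall. Its part off the walls has length at most $Cr_i$.

Let $W$ be the concatenation of $[S,b_0]$, $W_0,\dots,W_{q-1}$ and $[b_q,T]$.

\emph{Shortening.} Cut the boundary of each large obstacle $o$ into at most $8\kappa_o/\alpha$ closed arcs, each with total curvature at most $\alpha$ in its interior. Any subarc of such an arc is at most $1/\cos\alpha\le1+\alpha$ times as long as its chord.

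Now traverse $W$. Whenever the current point is on an unused arc, follow that arc to the last point at which $W$ visits it. Mark the arc as used, and resume $W$ from there. Each arc gives at most one such \emph{shortcut}. The retained stretches of $W$ have no wall points in their interiors.

A shortcut from a point of $W_i$ to a point of $W_j$, where $i\le j$, has length at most
\[
(1+\alpha)\sum_{i<h<j}r_h+C(r_i+r_j).
\]
Each index $h$ occurs in at most one of these sums, and if it does, $W_h$ is not retained.

Suppose an indirect $W_i$ overlaps a retained stretch. Since $W_i$ has an endpoint on a wall, it contains an end of that stretch which is also an end of a shortcut. The overlap has length at most $Cr_i$, and we charge it to that shortcut. Each shortcut is charged at most twice.

If $W_i$ contains a point $x$ of a large obstacle $o$, then
\[
r_i\le2\eta\varrho(x)\le2\eta p_o/a_k=2\alpha^2p_o .
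\]
The terms $Cr_i$ and $Cr_j$ above thus amount to at most $C\alpha^2p_o$ for each shortcut on $o$. The shortened walk has length at most
\[
(1+9\alpha)\sum_{i<q}r_i+6\alpha\eta\delta+\sum_o\frac{8\kappa_o}{\alpha}\,C\alpha^2p_o .
\]
The lemma follows from \eqref{eq:sumr} and $\delta\le d^*$.
\end{proof}

\begin{theorem}\label{thm:net}
For every $\varepsilon\in(0,1)$ there are $\alpha$ and $n(\varepsilon)$, depending only on $\varepsilon$, with the following property. In every scene with no obstacle within the known distance $\delta$ of $S$ or $T$, SwarmNet with $n\ge n(\varepsilon)$ agents satisfies
\[
t_f\le(1+\varepsilon)d^*+\varepsilon\sum\kappa_ip_i .
\]
\end{theorem}

\begin{proof}
An obstacle is medium for at most one $k$. Choose $k$ so that the medium obstacles have total perimeter at most $\alpha P$. By Lemma~\ref{lem:small}, there is a shift $s$ for which the small obstacles meeting $N_{k,s}$ have total perimeter at most $C\alpha P$.

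Take the walk of Lemma~\ref{lem:large}, and apply the detour rule to the small and medium obstacles that it meets. The result is a free walk in $G(N)$. Since $P\le P_\kappa$, the distance $d$ from $S$ to $T$ in $G(N)$ satisfies
\[
d\le d^*+C\alpha(d^*+P_\kappa).
\]
Fix $\alpha$ so that $C\alpha\le\varepsilon/2$.

Let $R=2(d^*+P_\kappa)$, and let $G_R$ be the part of $G(N)$ within graph distance $R$ of $S$. We bound its length. For each $k$ and each $j\ge0$, at most $C(\alpha\eta_k)^{-2}$ points $u\in V$ have $2^j\delta\le\varrho(u)<2^{j+1}\delta$. For each shift, such a point contributes at most $C\alpha^{-2}$ segments, each of length at most $C\eta_k2^j\delta$. These can come within distance $R$ of $S$ only if $2^j\delta\le CR$. The sum over $j$ is geometric. Hence $G_R$ is a finite graph of length at most $P+A_\alpha R$, where $A_\alpha$ depends only on $\alpha$.

Choose $n(\varepsilon)$ so that $m\ge10$ and $20(1+2A_\alpha)/(m-3)\le\varepsilon/2$. By Theorem~\ref{thm:graph}, SwarmSearch on $G_R$ reaches $T$ by time $d^*+\varepsilon(d^*+P_\kappa)$. This is less than $R$, so the runs on $G_R$ and on $G(N)$ coincide.
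\end{proof}

\begin{corollary}
Suppose that $\delta$ is known and that every obstacle is convex or a polygon with at most $k$ vertices. Then a swarm whose size depends only on $\varepsilon$ and $k$ achieves $t_f\le(1+\varepsilon)d^*+\varepsilon P$, whatever the number, sizes and spacing of the obstacles.
\end{corollary}

\begin{proof}
Here $\kappa_i\le k$, so apply Theorem~\ref{thm:net} with $\varepsilon/k$.
\end{proof}

\begin{remark}
The scenes of Theorem~\ref{thm:lb} have $P_\kappa\le3P$ and $d^*\le d_M\le P$, and they admit $\delta=h/2$. Any algorithm with the guarantee of Theorem~\ref{thm:net} therefore needs $2^{\Omega(1/\varepsilon)}$ agents. Our construction gives $\log\log n(\varepsilon)=O(\varepsilon^{-1}\log\varepsilon^{-1})$ as $\varepsilon\to0$.
\end{remark}

\section{CONCLUSIONS}

The term $P/2$ in earlier swarm bounds reflects how long the best route can be. The delay caused by the missing map is much smaller. Relative to the best route along boundaries and the $M$-line, it is $\Theta(P/\log n)$ in the worst case. Among obstacles of bounded total curvature, with known clearance at $S$ and $T$, a swarm of fixed size also comes within $\varepsilon(d^*+P)$ of the Euclidean shortest path. The swarms involved are very large, and Theorem~\ref{thm:lb} shows that exponential growth in $1/\varepsilon$ cannot be avoided in general.

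We have not determined whether the weights $\kappa_i$ can be removed from Theorem~\ref{thm:net}, or whether a singly exponential swarm suffices there. It also remains open how much of these guarantees survives with local communication and bounded memory.

\end{document}
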